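# The Optimal Cost of Staleness in Decoupled Split Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled split training hides communication by updating each block of a network with stale activations and stale activation gradients. Chen, Luo and Liu (2026) bound its convergence, under bounded gradients, up to an error floor set by sums of pairwise cross-block Hessian norms. We determine the optimal rate. With $K$ blocks, delay $\tau$ and cross-block Hessians of operator norm at most $\delta$, finding an $\varepsilon$-stationary point takes

$$
\Theta\!\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{\tau\min\{L,\ \gamma+\delta\log K\}\,\Delta}{\varepsilon^2}\right)
$$

steps. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the noise variance, and $\gamma\le L$ the curvature that reaches a block through the downstream network. The unmodified update attains this rate, with no error floor and no gradient bound. The coefficient $\delta\log K$ replaces one that can be of order $\delta K$, and no randomized method with the same gradient access can remove the logarithm. We also obtain the optimal rate for every multiscale profile of couplings and for every matrix of pairwise couplings.

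## 1 Introduction

Split learning divides a network between machines so that private data can stay with its owner. With $K\ge2$ blocks of parameters, the training problem is

$$
\min_{\theta=(\theta_1,\dots,\theta_K)}\ \mathcal L(\theta)=\mathbb E\,\mathcal L_{\rm task}(h_{K+1}),\qquad h_{l+1}=h_l+F_l(h_l;\theta_l).\tag{1}
$$

Every forward and backward pass crosses the network. CommuteProp (Chen, Luo and Liu, 2026) avoids the resulting wait by combining a block's current weights with signals that are up to $\tau$ steps old.

Let $L_l$ and $H_{lj}$ bound the diagonal and off-diagonal Hessian blocks, and let $G$ bound the gradient. Theorem 4.4 of that paper asserts, for exact gradients and step size $\eta\le1/L_l$, that

$$
\frac1T\sum_{t<T}\|\nabla_l\mathcal L(\theta^{(t)})\|^2\le\frac{2\Delta}{\eta T}+\eta^2\tau^2G^2\Big(\sum_{j\ne l}H_{lj}\Big)^2.\tag{2}
$$

The appeal of (2) is that the delay multiplies only cross-block curvature. However, the bound does not tend to zero, and its sum can grow linearly in $K$ while the whole cross-block Hessian has bounded norm. Its proof also treats the update direction as a true partial gradient, which overlooks one source of error (Section 5.2).

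We ask which quantity the delay must multiply. Let $\delta_k$ bound the Hessian between any two disjoint groups of at most $2^k$ blocks. The contribution of coupling turns out to be

$$
\kappa=\sum_{0\le k<\lceil\log_2K\rceil}\delta_k .\tag{3}
$$

Each scale of group sizes is paid for once, and no method can avoid paying for all of them.

Our contributions are the following. (1) We prove an asynchronous error bound that is logarithmic in $K$, and deduce a stochastic convergence theorem without an error floor. (2) We prove matching lower bounds against all randomized methods with the same gradient access, for every profile $(\delta_k)$ and for every matrix $(H_{lj})$. (3) We identify the term missing from (2) and show that it is also unavoidable.

## 2 Related Works

**Stale Gradients and Pipelines.** Delayed SGD needs $O(\tau L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ steps (Stich and Karimireddy, 2020). Koloskova et al. (2022) refine how the delay is measured. Ilin and Richtárik (2026) analyze a randomized model of PipeDream and obtain a staleness term $\eta^2\tau^2L^2G^2$. In these results the delay multiplies the full constant $L$. Our passage from an error bound to a rate uses the separation of drift and noise that is standard in this literature.

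**Partially Asynchronous Block Methods.** Updates with fresh local and stale remote variables are classical (Bertsekas and Tsitsiklis, 1989). Zhou et al. (2018) allow steps below $2/(L+2\tau\sqrt KL)$. The closest result is that of Ubl and Hale (2022), who prove deterministic convergence, with no floor, for steps below $2/(L_l+(1+2\tau)\sum_{j\neq l}H_{lj})$. Part (a) of our Lemma 4.4 is a modest extension of their estimate.

Zindari et al. (2025) analyze strongly monotone games through a constant that bounds the error caused by stale opponents. Luo et al. (2026) obtain optimal communication bounds for distributed saddle problems. To our knowledge, neither the coefficient (3) nor its necessity was known.

**Proof Techniques.** We take smooth chains, random hidden directions and the soft projection of queries from Carmon et al. (2020). Dividing time into epochs that information cannot cross follows Woodworth et al. (2018). The delay-free lower bounds are due to Carmon et al. (2020) and Arjevani et al. (2023).

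Our dyadic decomposition is of Rademacher–Menshov type. Our hard instance was suggested by the logarithmic defect of nearly additive maps in Kalton and Peck (1979). The new ingredient is a chain whose links grow stronger with the number of blocks that have advanced.

## 3 Methodology

### 3.1 The Two-Phase Update

As in Chen, Luo and Liu (2026), the stale forward and backward signals received by a block are those of a single parameter vector $y$, which we call its *view*.

Let $h_l(y)$ be the input of block $l$. Let $D_l(h;y)$ be the loss obtained by feeding $h$ into the blocks after $l$. Phase 1 delivers $h_l(y)$ and $\nabla_hD_l(h_{l+1}(y);y)$. Phase 2 uses the current local weights $x_l$ to form the surrogate gradient

$$
g_l(x_l;y)=\mathbb E\Big[\partial_\theta F_l(h_l(y);x_l)^\top\,\nabla_hD_l(h_{l+1}(y);y)\Big].\tag{4}
$$

With view $y^{l,t}$ and sampling noise $\xi_l^{(t)}$, the update is

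$$
\theta_l^{(t+1)}=\theta_l^{(t)}-\eta\big(g_l^{(t)}+\xi_l^{(t)}\big),\qquad g_l^{(t)}=g_l(\theta_l^{(t)};y^{l,t}).\tag{5}
$$

For a set $I$ of blocks, $(x_I,y_{-I})$ denotes the vector equal to $x$ on $I$ and to $y$ elsewhere. We call $\nabla_l\mathcal L(x_l,y_{-l})$ the *mixed gradient*. It is the direction analyzed in the proof of (2).

### 3.2 Schedules

Fix an integer $\tau\ge1$. A schedule is a deterministic family of times $s_{lj}(t)\in[\max\{0,t-\tau\},t]$, and $y_j^{l,t}=\theta_j^{(s_{lj}(t))}$. Random schedules independent of the samples are covered by conditioning.

- A schedule is **common** if $s_{lj}(t)$ does not depend on $l$. This holds when step $t$ of every block applies the same mini-batch, as with first-in-first-out queues.
- A schedule is **nested** if, for each $t$, the $K$ vectors $(s_{lj}(t))_j$ are totally ordered coordinatewise. This includes the case in which each block reads a snapshot with its own delay.

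### 3.3 Competing Methods

We compare (5) with all *$\tau$-delayed methods*. At each step $t=0,\dots,T-1$, each node $l$ chooses $(x_l;y)$ and receives $g_l(x_l;y)$ plus noise.

The view $y$ may be any function of a shared random seed and of all nodes' answers up to step $t-\tau-1$. The local point $x_l$ may also depend on all earlier answers of node $l$. The final output may depend on the seed and on all answers. Memory and message sizes are unrestricted. Update (5) with views $\theta^{(\max\{0,t-\tau\})}$ is such a method.

## 4 Convergence Analysis

### 4.1 Preliminary

Let $m=\lceil\log_2K\rceil$. Matrix norms are spectral norms.

**Assumption 4.1 (Smoothness and Coupling).** The loss is twice differentiable, $\|\nabla^2\mathcal L\|\le L$, and $\mathcal L(\theta^{(0)})-\inf\mathcal L\le\Delta$. Its coupling is described in either of two ways.

- *By a matrix.* $\|\nabla^2_{lj}\mathcal L\|\le H_{lj}$ for $l\ne j$, where $H$ is symmetric and nonnegative with zero diagonal.
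- *By a profile.* For $0\le k\le m$, $\|\nabla^2_{AB}\mathcal L\|\le\delta_k$ for all disjoint sets $A,B$ of at most $2^k$ blocks each, where $\delta_k\le\delta_{k+1}\le2\delta_k$.

We write $\delta=\delta_m$ and $\kappa=\sum_{k<m}\delta_k\le m\delta$.

The profile is not an extra hypothesis. The smallest valid $\delta_k$ are nondecreasing and at most $\min\{L,\|H\|\}$. Halving $A$ and $B$ shows that they satisfy $\delta_{k+1}\le2\delta_k$.

**Assumption 4.2 (Downstream Curvature).** For all $l$, $x_l$ and $y$,
$$\|g_l(x_l;y)-\nabla_l\mathcal L(x_l,y_{-l})\|\le\gamma\|x_l-y_l\|.$$

Our results hold for any maps $g_l$ with this property. The mixed gradient itself has $\gamma=0$.

By the chain rule, the mixed gradient is (4) with $h_{l+1}(y)$ replaced by $h_l(y)+F_l(h_l(y);x_l)$. Hence (4) has $\gamma\le L_0^2L_D$ when $F_l$ is $L_0$-Lipschitz in its weights and $\nabla_hD_l$ is $L_D$-Lipschitz in $h$.

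**Assumption 4.3 (Noise).** Conditionally on the past, $\xi^{(t)}=(\xi_l^{(t)})_l$ has mean zero and second moment at most $\sigma^2$.

### 4.2 Asynchronous Error Analysis

Let $e^{(t)}=g^{(t)}-\nabla\mathcal L(\theta^{(t)})$. Smoothness, Assumption 4.3 and the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ give

$$
\begin{aligned}
\mathbb E\mathcal L(\theta^{(t+1)})\le{}&\mathbb E\mathcal L(\theta^{(t)})-\frac\eta2\mathbb E\|\nabla\mathcal L(\theta^{(t)})\|^2-\frac\eta2(1-\eta L)\,\mathbb E\|g^{(t)}\|^2\\
&+\frac\eta2\mathbb E\|e^{(t)}\|^2+\frac{\eta^2L\sigma^2}2 .
\end{aligned}\tag{6}
$$

The difficulty in bounding $e^{(t)}$ is that its $K$ components involve $K$ different evaluation points, so no single Hessian controls them. Bounding each component by $\delta$ times the displacement loses a factor $\sqrt K$. We instead merge the evaluation points along a binary tree.

**Lemma 4.4 (Multiscale Error Bound).** *Under Assumptions 4.1–4.3,*

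$$
\mathbb E\|e^{(t)}\|^2\le2\eta^2\Lambda^2\sum_{s=\max\{0,t-\tau\}}^{t-1}\big(\tau\,\mathbb E\|g^{(s)}\|^2+\sigma^2\big)
$$

*for each of the following values of $\Lambda$:*

- *(a) $\Lambda=\gamma+\|H\|$, for every schedule;*
- *(b) $\Lambda=\gamma+\sqrt2\,\delta\lceil\log_2K\rceil$, for nested schedules;*
- *(c) $\Lambda=\gamma+\min\{\kappa,2L\}$, for common schedules.*

The negative term in (6) can now absorb the drift.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, let $\Lambda$ be any applicable value from Lemma 4.4. If $0<\eta\le1/(L+2\tau\Lambda)$, then update (5) satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^{(t)})\|^2\le\frac{2\Delta}{\eta T}+\eta(L+\Lambda)\sigma^2.\tag{7}
$$

*For a suitable $\eta$, the right side is at most*

$$
\frac{2(L+2\tau\Lambda)\Delta}{T}+2\sqrt{\frac{2(L+\Lambda)\Delta\sigma^2}{T}} .\tag{8}
$$

With exact gradients, (7) keeps the first term of (2) and removes the second. It controls all blocks together and needs no bound $G$.

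The step-size condition loses little against (2). Take $\gamma=0$, as in the proof of (2). One may take $L=\max_lL_l+\|H\|$, and $\|H\|\le\max_l\sum_jH_{lj}$. So the condition holds whenever $\eta\le1/(2\max_lL_l)$ and $\eta\tau\max_l\sum_jH_{lj}\le1/6$. If the second inequality fails, the floor in (2) exceeds $G^2/36$ for some block, while $G^2$ is a trivial bound.

### 4.3 Optimality

Fix $K,\tau,L,\Delta,\sigma$ and $\gamma\le L$. Fix also either a profile, and put $\omega=\kappa$, or a matrix, and put $\omega=\|H\|$.

Let $T^*(\varepsilon)$ be the least $T$ for which some $\tau$-delayed method outputs $\hat\theta$ with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2$ on every instance, of any dimension, that satisfies Assumptions 4.1–4.3 with these parameters.

**Theorem 4.6.** *Let $\Lambda_*=\min\{L,\gamma+\omega\}$. There is a universal $c_0>0$ such that, for $0<\varepsilon^2\le c_0\Lambda_*\Delta$,*

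$$
T^*(\varepsilon)=\Theta\!\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{\tau\Lambda_*\Delta}{\varepsilon^2}\right),\tag{9}
$$

*with universal constants. Update (5), returning a uniformly random iterate, attains this bound.*

The constant profile $\delta_k=\delta$ gives the rate in the abstract. If all pairwise couplings are also at most $h\le\delta$, the profile is $\delta_k=\min\{2^kh,\delta\}$, and

$$\omega=\Theta\big(\delta\log(1+Kh/\delta)\big).$$

Thus the row sum $Kh$ is the right coefficient only until it reaches $\delta$. Beyond that point the cost grows logarithmically.

The lower bound uses a chain of hidden directions in every block. A node discovers its next direction only after hearing from another node, which takes $\tau$ steps. For the constant profile, the pull along the new direction is about $\delta\log n$ once $n$ blocks have advanced. Differentiating $\log n$ gives a factor $1/n$, which cancels the norm of an $n\times n$ all-ones matrix. The cross-block Hessian therefore stays of order $\delta$ while the pull reaches $\delta\log K$.

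Appendix B.4 realizes these instances as residual networks of the form (1).

## 5 Examples

### 5.1 From Linear to Logarithmic Dependence on the Number of Blocks

Take scalar blocks, mixed gradients, and

$$\mathcal L(\theta)=K\sum_l(1-\cos\theta_l)+\sqrt{1+\|\theta\|^2}.$$

The first term is separable and the second has Hessian norm at most $1$. So $L=K+1$ and $\delta\le1$. At the point with $\theta_l=\theta_j=1$ and all other coordinates zero, $|\nabla^2_{lj}\mathcal L|=3^{-3/2}$. Hence every row sum of $H$ is of order $K$.

| Analysis | Coefficient of $\tau$ | Order in this example |
|---|---|---|
| Zhou et al. (2018) | $\sqrt KL$ | $K^{3/2}$ |
| Delayed SGD | $L$ | $K$ |
| Ubl and Hale (2022), and bound (2) | $\sum_jH_{lj}$ | $K$ |
| Theorem 4.5 | $\kappa$ | at most $\lceil\log_2K\rceil$ |

### 5.2 Why Downstream Curvature Must Appear

Let $K=2$ and $h_1=0\in\mathbb R^2$, and let block $l$ add its scalar weight to coordinate $l$. Choose the task loss so that $\mathcal L(\theta)=\phi(\theta_1)+\phi(\theta_2)$. Here $\phi(u)=u^2/2$ on $[-1,1]$, and $\phi''$ is continuous, compactly supported and $[0,1]$-valued.

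The gradient is bounded, $L_1=L_2=1$ and $H_{12}=0$. With $\eta=1$, the right side of (2) therefore tends to zero.

However, (4) equals $\phi'(y_l)$. With $\tau=1$ and $\theta^{(0)}=(1,1)$, each coordinate repeats the cycle $1,0,-1,-1,0,1$. The left side of (2) tends to $2/3$. So (2) does not hold as stated for the surrogate (4). In this example $\gamma=1$, and Theorem 4.5 gives convergence for $\eta\le1/3$.

## 6 Conclusion and Future Work

We determined the worst-case cost of staleness in decoupled training up to universal constants, and showed that the plain two-phase update attains it. For cross-block operator norm $\delta$, coupling costs $\delta\log K$ per unit of delay, capped at $L$.

The lower bound concerns black-box use of surrogate gradients in high dimension. It is tight for a profile and for a matrix separately, and we do not determine the rate when arbitrary constraints of both kinds are imposed together. Adaptive optimizers and delays that depend on the samples also remain open.

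## Appendix A: Convergence Analysis

**Proof of Lemma 4.4.** The maps $g_l$ grow at most linearly, so all second moments below are finite by induction on $t$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Fix $t$, and put $x=\theta^{(t)}$, $y^l=y^{l,t}$ and $t_0=\max\{0,t-\tau\}$. Define

$$
\nu_j^s=2\eta^2\big(\tau\,\mathbb E\|g_j^{(s)}\|^2+\mathbb E\|\xi_j^{(s)}\|^2\big),\qquad V_j=\sum_{s=t_0}^{t-1}\nu_j^s,\qquad V=\sum_jV_j .
$$

It suffices to show $\|e^{(t)}\|_{L^2}\le\Lambda\sqrt V$. Cauchy–Schwarz for the drift and orthogonality of the noise increments give

$$
\mathbb E\|\theta_j^{(b)}-\theta_j^{(a)}\|^2\le\sum_{s=a}^{b-1}\nu_j^s\qquad(t_0\le a\le b\le t).\tag{10}
$$

Let $M_l=\nabla_l\mathcal L(x_l,y^l_{-l})$. Assumption 4.2 and (10) give $\|g^{(t)}-M\|_{L^2}\le\gamma\sqrt V$. It remains to bound $M-\nabla\mathcal L(x)$.

*Part (a).* Changing one block at a time gives
$$\|M_l-\nabla_l\mathcal L(x)\|_{L^2}\le\sum_jH_{lj}\sqrt{V_j}.$$
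Squaring and summing over $l$ gives at most $\|H\|^2V$.

*The tree.* For (b) and (c), relabel the blocks so that $s_{1j}\le\dots\le s_{Kj}$ for every $j$. For $0\le k\le m$, let $\mathcal P_k$ partition $\{1,\dots,K\}$ into consecutive groups of size $2^k$, the last possibly smaller. For $I\in\mathcal P_k$, define

$$
x^I=(x_I,\ y^{\min I}_{-I}),\qquad M^k_I=\nabla_I\mathcal L(x^I).
$$

Then $M^0=M$ and $M^m=\nabla\mathcal L(x)$. Let $J\in\mathcal P_{k+1}$ be the parent of $I\in\mathcal P_k$. The points $x^I$ and $x^J$ agree on $I$. So only cross-block derivatives enter the difference

$$M_I^{k+1}-M_I^k=\nabla_I\mathcal L(x^J)-\nabla_I\mathcal L(x^I).$$

*Part (c).* All views equal one vector $y$. Thus $x^J-x^I$ is supported on the sibling $J\setminus I$, which has at most $2^k$ blocks, and

$$\|M_I^{k+1}-M_I^k\|\le\delta_k\|(x-y)_{J\setminus I}\|.$$

Distinct groups have disjoint siblings, so $\|M^{k+1}-M^k\|\le\delta_k\|x-y\|$. Summing over $k$ gives $\|M-\nabla\mathcal L(x)\|\le\kappa\|x-y\|$.

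Also, $\|M_l-\nabla_l\mathcal L(y)\|\le L\|x_l-y_l\|$. So both $M$ and $\nabla\mathcal L(x)$ lie within $L\|x-y\|$ of $\nabla\mathcal L(y)$, which gives the alternative bound $2L\|x-y\|$. Finally, $\mathbb E\|x-y\|^2\le V$ by (10).

*Part (b).* Now $\|M_I^{k+1}-M_I^k\|\le\delta\|x^J-x^I\|$. Fix $j$ and sum $\mathbb E\|x_j^J-x_j^I\|^2$ over $I\in\mathcal P_k$.

- The group containing $j$ contributes zero.
- At most one group has $j\in J\setminus I$. It contributes at most $V_j$.
- If $j\notin J$, the difference is the increment of $\theta_j$ between times $s_{\min J,j}$ and $s_{\min I,j}$. By the ordering, these time intervals have disjoint interiors. By (10), they contribute at most $V_j$ in total.

Hence $\|M^{k+1}-M^k\|_{L^2}\le\delta\sqrt{2V}$. Summing over the $m$ levels proves (b). ∎

**Proof of Theorem 4.5.** Each index $s$ occurs in at most $\tau$ of the sums in Lemma 4.4. Therefore

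$$
\sum_{t<T}\mathbb E\|e^{(t)}\|^2\le2\eta^2\tau^2\Lambda^2\sum_{t<T}\mathbb E\|g^{(t)}\|^2+2\eta^2\tau\Lambda^2T\sigma^2 .
$$

The step-size condition gives $2\eta^2\tau^2\Lambda^2\le\eta\tau\Lambda\le1-\eta L$ and $2\eta^2\tau\Lambda^2\le\eta\Lambda$. When we sum (6) over $t$, the terms $\mathbb E\|g^{(t)}\|^2$ therefore have a nonpositive coefficient, and

$$
\frac\eta2\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^{(t)})\|^2\le\Delta+\frac{\eta^2}2(L+\Lambda)T\sigma^2 .
$$

This is (7). For (8), take $\eta$ to be the smaller of $1/(L+2\tau\Lambda)$ and $\sqrt{2\Delta/((L+\Lambda)\sigma^2T)}$. ∎

## Appendix B: Lower Bound

Throughout, $c$ and $C$ denote positive universal constants, and $\theta^{(0)}=0$.

### B.1 A Chain with Gates

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, Taylor's formula gives $(\Psi')^2\le C\Psi$. Put

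$$\Phi(s)=4+2\arctan s,\qquad\chi(s)=\int_0^{-s}\Psi(u)\,du.$$

Then $0\le\Phi\le8$, $\Phi'>0$, and $\Phi'\ge1$ on $[-1,1]$. Also $\chi\ge0$, $\chi'\le0$, $\chi=0$ on $[-\frac12,\infty)$, and $\chi'=-1$ on $(-\infty,-1]$. All three functions have bounded first and second derivatives.

We use a unit vector $v\ge0$ and smooth *gates* $w_l:[0,1]^K\to[0,1]$, nondecreasing in each coordinate. The loss will not depend on blocks with $v_l=0$, and we omit those blocks from all formulas. There are three cases.

- **Profile gate** (when $\kappa>0$). Take $v_l=K^{-1/2}$ and $w_l(a)=W(\sum_ja_j)$, where
$$W(n)=\frac1\kappa\sum_{k=0}^{m-1}\delta_k\,\Psi(n/2^{k+1}).$$
- **Matrix gate** (when $H\ne0$). Take $v$ with $Hv=\|H\|v$, which exists by the Perron–Frobenius theorem. Put $w_l(a)=\sum_jH_{lj}v_ja_j/(\|H\|v_l)$.
- **Constant gate.** Use block $1$ only, with $v_1=1$ and $w_1\equiv1$.

Since $W=0$ on $[0,1]$ and $H_{ll}=0$, the first two gates satisfy

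$$
w_l(a)=0\quad\text{whenever }a_j=0\text{ for all }j\ne l.\tag{11}
$$

Let $\Psi$ act coordinatewise on vectors. For $z=(z_{l,i})$ with levels $1\le i\le N$, and with $z_{l,0}=1$, define a link and the chain by

$$
Q(p,q)=\sum_lv_l^2\,w_l(\Psi(p))\,\Psi(p_l)\,\Phi(q_l),
$$

$$
\mathcal C(z)=\sum_{i=1}^N\Big[\sum_lv_l^2\chi(z_{l,i})-Q(z_{\cdot,i-1},z_{\cdot,i})\Big].
$$

Then $\mathcal C(0)\le0$ and $\mathcal C\ge-8N$. Let $\mathcal N$ be the normalized Hessian, with blocks $\mathcal N_{lj}=(v_lv_j)^{-1}\nabla^2_{z_lz_j}\mathcal C$.

**Lemma B.1 (Smoothness).** *For all three gates, $|\partial_{l,i}\mathcal C|\le Cv_l^2$ and $\|\mathcal N\|\le C$. For the profile gate, $\|\mathcal N_{AB}\|\le C\delta_k/\kappa$ whenever $A,B$ are disjoint and have at most $2^k$ blocks each. For the matrix gate, $\|\mathcal N_{lj}\|\le CH_{lj}/\|H\|$ for $l\ne j$.*

*Proof.* The $\chi$ terms are separable and satisfy these bounds. Links with $i$ of the same parity use disjoint variables. So it suffices to treat one link, at the cost of a factor two. The constant gate is immediate.

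*Profile gate.* Here $Q=W(n)S/K$, where $n=\sum_j\Psi(p_j)$ and $S=\sum_j\Psi(p_j)\Phi(q_j)\in[0,8n]$. The normalized Hessian of $Q$ is

$$
W\nabla^2S+W'S\,\nabla^2n+W'\big(\nabla n\nabla S^\top+\nabla S\nabla n^\top\big)+W''S\,\nabla n\nabla n^\top.\tag{12}
$$

If $n\le1$, then $W=W'=W''=0$. Otherwise $n\in[2^r,2^{r+1}]$ for some $0\le r<m$. Only the term $k=r$ of $W$ varies on this interval, so

$$
|W'|+n|W''|\le\frac{C\delta_r}{\kappa2^r}\le\frac Cn .\tag{13}
$$

In particular, every first partial derivative of $W(n)S$ is bounded by $C$. The inequality $(\Psi')^2\le C\Psi$ gives, for every set $A$ of blocks,

$$
\|\nabla_An\|^2+\|\nabla_AS\|^2\le C\sum_{j\in A}\Psi(p_j)\le C\min\{|A|,n\}.\tag{14}
$$

The first two terms of (12) are block diagonal and have norm at most $C$. By (13) and (14), the other two also have norm at most $C$, and their $(A,B)$ part has norm at most

$$
\frac{C\delta_r}{\kappa2^r}\min\{2^k,2^{r+1}\}\le\frac{C\delta_k}\kappa .
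$$

The last step uses $\delta_r\le\delta_k$ if $r\le k$, and $\delta_r\le2^{r-k}\delta_k$ if $r>k$.

*Matrix gate.* Here

$$Q=\|H\|^{-1}\sum_{l\ne j}H_{lj}v_lv_j\,\Psi(p_j)\Psi(p_l)\Phi(q_l).$$

A second derivative involving blocks $l\ne j$ is at most $CH_{lj}v_lv_j/\|H\|$ in absolute value. A first or second derivative within block $l$ is at most $C\sum_jH_{lj}v_lv_j/\|H\|=Cv_l^2$. So the matrix of normalized block norms is entrywise at most $C(I+H/\|H\|)$, whose norm is at most $2C$. ∎

**Lemma B.2 (An Unfinished Chain Has Large Slope).** *Suppose $z_{l,N}<1$ for all $l$, and let $i_l=\min\{i\ge1:z_{l,i}<1\}$. Then there are $\beta_l\in[0,1]$ with*

$$
\partial_{l,i_l}\mathcal C(z)\le-v_l^2\beta_l,\qquad\sum_lv_l^2\beta_l\ge\frac1{14}.
$$

*Proof.* Let $A_l=\{j:i_j\ge i_l\}$ and $\beta_l=w_l(\mathbf 1_{A_l})$. Every term of $\mathcal C$ is nonincreasing in every variable, so it suffices to find one term with the stated slope.

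If $z_{l,i_l}\le-1$, the $\chi$ term has slope $-v_l^2$. Otherwise $\Phi'(z_{l,i_l})\ge1$. Moreover, $\Psi(z_{j,i_l-1})=1$ for every $j\in A_l$, including $j=l$. By monotonicity of $w_l$, link $i_l$ then contributes slope at most $-v_l^2\beta_l$.

It remains to bound the weighted sum. For the constant gate it equals $1$. For the matrix gate, symmetry of $H$ gives

$$\sum_lv_l^2\beta_l=\|H\|^{-1}\sum_{l,j:\ i_j\ge i_l}H_{lj}v_lv_j\ge\frac12.$$

For the profile gate, the $\lceil K/2\rceil$ blocks with smallest $i_l$ have $|A_l|\ge\lfloor K/2\rfloor+1\ge2^{k_0+1}$, where $k_0=\max\{0,m-3\}$. For these blocks, $\beta_l\ge\kappa^{-1}\sum_{k\le k_0}\delta_k$. At most two terms of $\kappa$ are omitted, and they total at most $6\delta_{k_0}$. Thus $\beta_l\ge1/7$ for at least half of the blocks. ∎

### B.2 Hiding the Directions

Give each block the space $\mathbb R^{Nd}$, viewed as $N$ orthogonal copies of $\mathbb R^d$. Let $u_{l,i}$ be independent uniform unit vectors, with $u_{l,i}$ in copy $i$ of block $l$.

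Let $C_1\ge1$ be the constant in the first bound of Lemma B.1. Put $\lambda=1/112$ and $R=2C_1\sqrt N/\lambda$. Define the soft projection

$$\varrho(\zeta)=\alpha\zeta,\qquad\alpha=(1+\|\zeta\|^2/R^2)^{-1/2}.$$

Then $\|\varrho\|\le R$. Differentiation gives $D\varrho=\alpha(I-\varrho\varrho^\top/R^2)$, $\|D\varrho\|\le1$ and $\|D^2\varrho\|\le6/R$. We apply $\varrho$ to each block separately, so that it adds no coupling. Set

$$
f(x)=\mathcal C(z)+\frac\lambda2\|x\|^2,\qquad z_{l,i}=\langle u_{l,i},\varrho(\zeta_l)\rangle,\qquad\zeta_l=x_l/v_l .
$$

Then $f(0)-\inf f\le8N$, and

$$
\nabla_lf=v_l\big(D\varrho(\zeta_l)\,b_l+\lambda\zeta_l\big),\qquad b_l=v_l^{-2}\sum_i\partial_{l,i}\mathcal C(z)\,u_{l,i},\qquad\|b_l\|\le\frac{\lambda R}2.\tag{15}
$$

**Lemma B.3.** *The Hessian $\nabla^2f$ satisfies the bounds stated for $\mathcal N$ in Lemma B.1. If $z_{l,N}<1$ for all $l$, then $\|\nabla f(x)\|\ge1/56$.*

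*Proof.* By the chain rule, $\nabla^2f=P^\top\mathcal NP+E$. Here $P$ is a block-diagonal contraction, and $E$ is block diagonal with norm at most $\lambda+6\max_l\|b_l\|/R\le4\lambda$. This proves the first claim.

For the second, take $\beta_l$ from Lemma B.2. We show that $\|\nabla_lf\|\ge v_l(\beta_l/2-2\lambda)$.

If $\|\zeta_l\|>R$, then (15) gives $\|\nabla_lf\|/v_l\ge\lambda R/2\ge1$. Otherwise $\alpha\in[2^{-1/2},1]$, and

$$
\frac{\langle u_{l,i_l},\nabla_lf\rangle}{v_l}=\alpha\langle u_{l,i_l},b_l\rangle+z_{l,i_l}\Big(\frac\lambda\alpha-\frac{\alpha\langle\varrho(\zeta_l),b_l\rangle}{R^2}\Big).
$$

The first term is at most $-\beta_l/2$. Since $|\langle\varrho(\zeta_l),b_l\rangle|/R^2\le\lambda/2$, the bracket lies in $[0,2\lambda]$. As $z_{l,i_l}<1$, the second term is at most $2\lambda$. This proves the blockwise bound. By Cauchy–Schwarz,

$$
\|\nabla f\|\ge\sum_lv_l\|\nabla_lf\|\ge\frac1{28}-2\lambda=\frac1{56}.\qquad∎
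$$

### B.3 One Level per Delay

For the profile and matrix gates, we answer a query $(x_l;y)$ by $\nabla_lf(x_l,y_{-l})$. For the constant gate, we answer by $\nabla_lf(y)$. There is no noise. By the coordinates $z$ of a query we mean those of the point at which its answer is evaluated.

**Lemma B.4.** *Let $N=\lceil T/(\tau+1)\rceil+1$ and $d\ge8R^2KN(KT+1)$. With probability at least $1/2$, the output of any $\tau$-delayed method after $T$ steps has $|z_{l,N}|<1/2$ for all $l$.*

*Proof.* We first record a standard fact. Let $u$ be a uniform unit vector in $\mathbb R^d$. Let $p_1,\dots,p_n$, with $n\le d$, have norm at most $R$, and let each $p_k$ be a function of the earlier inner products $\langle u,p_{k'}\rangle$. Then

$$
\mathbb P\Big(\max_k|\langle u,p_k\rangle|\ge\tfrac12\Big)\le\frac{4R^2n}d.\tag{16}
$$

To see this, orthonormalize the $p_k$ in order, adding an arbitrary new direction whenever $p_k$ is already in the span. Write $u$ as a normalized standard Gaussian vector. The coordinates of that Gaussian in an adaptively chosen orthonormal basis are independent standard Gaussians. So the projection of $u$ on the first $n$ directions has expected squared norm $n/d$, and Markov's inequality gives (16).

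Divide the steps into epochs $1,\dots,N-1$ of at most $\tau+1$ consecutive steps. Within its own epoch, an answer cannot influence another node, and it cannot influence any view.

Consider a modified run in which every answer in epoch $r$ keeps only the terms $i\le r$ of the sum $b_l$ in (15). Such an answer is a function of the query, of its coordinates $z$, and of $u_{l,1},\dots,u_{l,r}$.

Call a query *blind for $(j,i)$* if it is made before epoch $i$, or in epoch $i$ by a node other than $j$. For the constant gate, all queries in epoch $i$ count as blind. The output counts as a last blind query for every $(j,N)$.

Condition on the seed and on all directions except $u_{j,i}$. In the modified run, the evaluation point of a blind query depends on $u_{j,i}$ only through the values $z_{j,i}$ of earlier blind queries. So (16) applies with $n=KT+1$. By a union bound over the at most $KN$ pairs, the following event has probability at least $1/2$: for every $(j,i)$, every query blind for $(j,i)$ has $|z_{j,i}|<1/2$.

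On this event, take a query of node $l$ in epoch $r$, and a level $i>r$. Since $|z_{l,i}|<1/2$, we have $\chi'(z_{l,i})=\Psi'(z_{l,i})=0$. Therefore

$$
\partial_{l,i}\mathcal C=-v_l^2\,w_l(\Psi(z_{\cdot,i-1}))\,\Psi(z_{l,i-1})\,\Phi'(z_{l,i}).
$$

For the profile and matrix gates, the query is blind for every $(j,i-1)$ with $j\ne l$, so this vanishes by (11). For the constant gate, the query is blind for $(1,i-1)$, so $\Psi(z_{1,i-1})=0$.

Thus all the dropped terms are zero. By induction on the step, the modified and true runs coincide on this event. ∎

**Proof of Theorem 4.6.** *Upper bound.* Use the common views $\theta^{(\max\{0,t-\tau\})}$. Parts (a) and (c) of Lemma 4.4 allow $\Lambda=\gamma+\min\{\omega,2L\}\le3\Lambda_*\le3L$. Then (8) gives the upper bound in (9).

*The first two terms.* We use the following known result (Carmon et al., 2020, Theorem 2; Arjevani et al., 2023, Theorem 3). Suppose $\varepsilon^2\le cL\Delta$. Every randomized method that reaches $\mathbb E\|\nabla\mathcal L\|\le\varepsilon$ from unbiased gradients of variance at most $\sigma^2$ needs at least

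$$c\,(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$$

queries on some infinitely differentiable $L$-smooth function with gap at most $\Delta$.

Place that function in block $1$, and answer with its stochastic gradient at $x_1$. This instance has no coupling and no downstream curvature, and it permits one informative query per step.

*The delay term.* Choose a gate, take $N$ and $d$ as in Lemma B.4, and set

$$
\mathcal L(\theta)=\mu\ell^2f(\theta/\ell),\qquad\ell^2=\frac{\Delta}{8\mu N}.
$$

The initial gap is at most $\Delta$, and $\nabla^2\mathcal L=\mu\nabla^2f$. By Lemma B.3, the instance is admissible for the following choices of $\mu$.

- For the profile or matrix gate, take $\mu=c\min\{L,\omega\}$. The smoothness and coupling bounds hold. The answers are mixed gradients, so Assumption 4.2 holds.
- For the constant gate, take $\mu=c\gamma$. There is no coupling, and $\|\nabla^2\mathcal L\|\le\gamma\le L$. Hence the answer $\nabla_l\mathcal L(y)$ satisfies Assumption 4.2.

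Use the choice with the larger $\mu$, so that $\mu\ge c\Lambda_*/2$. Lemmas B.3 and B.4 give, for every method,

$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge\frac12\Big(\frac{\mu\ell}{56}\Big)^2\ge\frac{c\,\Lambda_*\Delta}{N}.
$$

The expectation includes the random directions, so the same bound holds for some fixed directions.

Since $N\le T/\tau+2$, accuracy $\varepsilon$ requires $T\ge\tau(c\Lambda_*\Delta/\varepsilon^2-2)$. For small enough $c_0$, this is at least a universal multiple of $\tau\Lambda_*\Delta/\varepsilon^2$. The larger of our two lower bounds is at least half their sum, which proves (9). ∎

The number of queries enters Lemma B.4 only through the dimension $d$. The delay term therefore remains necessary if each node may make any fixed number of local queries per step.

### B.4 Realization by Residual Networks

For the constant gate, let the first block add $\theta_1$ to a zero input, let the other blocks do nothing, and use $\mathcal L$ as the task loss. Then (4) equals $\nabla_l\mathcal L(y)$, as required.

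The matrix gate is a polynomial. The profile gate may be replaced by its tensor-product Bernstein polynomial of high degree. This replacement preserves the range $[0,1]$, coordinatewise monotonicity, the values at vertices of the cube, and the vanishing on an edge required by (11). Bernstein polynomials of a smooth function converge to it in $C^2$. Since $\delta_0>0$ whenever $\kappa>0$, Lemma B.1 survives with larger universal constants, and the other lemmas are unchanged.

With polynomial gates, the loss is a finite sum $\sum_r\prod_l\varphi_{l,r}(\theta_l)$. Take

$$h_1=\mathbf 1,\qquad F_l(h;\theta_l)=(\varphi_l(\theta_l)-\mathbf 1)\odot h,\qquad\mathcal L_{\rm task}(h)=\langle\mathbf 1,h\rangle,$$

where $\odot$ is the entrywise product. This network computes $\mathcal L$, and every $D_l$ is linear in $h$. Its surrogate (4) is therefore exactly the mixed gradient used in the lower bound.
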